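# On the price of global convergence of a primal-dual algorithm for distributed GNE seeking with non-Lipschitz constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Lipschitz assumption on the constraints can be weakened in the global convergence theorem of Li, Pavel, Antsaklis and Lin for distributed generalized Nash equilibrium (GNE) seeking. The games have a strongly monotone Lipschitz pseudo-gradient and $C^2$ convex constraints with a Slater point. The stepsizes $\gamma_t$ are chosen in advance. All Robbins–Monro stepsizes give global convergence for all constraints with gradient growth $\ell$ if and only if $\int_1^\infty dr/(r\ell(r)^2)=\infty$. Suitably chosen stepsizes still work for all polynomially bounded gradients, but at a high price. Every Robbins–Monro sequence, monotone or not, that works for all linearly bounded gradients satisfies $\sum_{t<T}\gamma_t=o(\sqrt{\log\log T})$ along a subsequence, and this bound is optimal. Finally, for each individual game with polynomial constraints of degree $d\ge2$, a nonincreasing nonsummable sequence gives global convergence if and only if $\sum_t d^{-t}\log^+(1/\gamma_t)=\infty$.

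## 1. Introduction

Generalized Nash equilibria describe agents who minimize individual costs while sharing limited resources, such as link capacity or electric power. In a network, the agents must agree on prices for these resources through local communication. Since they do not know their distance from equilibrium, it is desirable to have one stepsize rule that works from every initial condition.

The primal-dual iteration of Arrow, Hurwicz and Uzawa [2] is the simplest method for computing such prices. It was analyzed under bounded subgradients in [13]. For nonlinear constraints, Bin, Notarnicola and Parisini [6] proved semi-global stability with a fixed stepsize, and a distributed version followed in [16].

For games, Li, Pavel, Antsaklis and Lin [12] recently studied the discretization of the distributed dynamics of [4]. They proved semi-global convergence under a fixed stepsize and global convergence for affine constraints. They also proved global convergence under every Robbins–Monro stepsize sequence, provided that the constraints are globally Lipschitz. That assumption excludes quadratic constraints, and the counterexamples in [12] concern only fixed stepsizes.

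Explicit methods are known to be fragile under superlinear growth. Hutzenthaler, Jentzen and Kloeden [10] exploited doubly exponential growth of Euler iterates. Asi and Duchi [3] gave a convex function on which gradient descent diverges under power-law stepsizes. Patel and Berahas [14] constructed nonconvex functions that defeat a given diminishing sequence. Even for globally smooth objectives, untuned stepsizes can cost an exponentially large constant [17]. These results do not identify which sequences remain globally convergent under superlinear growth, or how slow those sequences must be.

We answer these questions for the algorithm of [12], under its standing assumptions. Our contributions are the following.

1) We find the exact growth condition that can replace Lipschitz continuity when all Robbins–Monro sequences are allowed. Constraint gradients may grow like $(\log\|x\|)^{1/2}$, but not like any higher power of the logarithm.

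2) We prove a lower bound for all Robbins–Monro sequences, including nonmonotone ones. Global convergence for all linearly bounded constraint gradients forces $\sum_{t<T}\gamma_t=o(\sqrt{\log\log T})$ along a subsequence. This rules out any guaranteed error rate $O((\log T)^{-c})$, $c>0$. A matching construction works simultaneously for all polynomially bounded gradients.

3) For each game with non-affine polynomial constraints, we characterize the nonincreasing nonsummable sequences that give global convergence. The criterion depends only on the degree. Constant and power-law stepsizes fail on an open set of initial conditions in every such game.

4) We carry the convergence results and the polynomial criterion over to partial-decision information, for a sufficiently large consensus gain.

Sections 2 and 3 fix the notation and the problem. Sections 4–7 treat the four contributions in order, and Section 8 concludes.

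## 2. Terminologies and basics

*Notation:* Norms are Euclidean or induced, logarithms are natural, and $\log^+=\max\{\log,0\}$. We write $1_N$ for the all-ones vector and $\otimes$ for the Kronecker product.

*Projection:* The projection $P_\Omega$ onto a closed convex set $\Omega$ is nonexpansive, and $\langle y-P_\Omega y,\,u-P_\Omega y\rangle\le0$ for all $u\in\Omega$.

*Homogeneous functions:* If $f\ge0$ is convex and positively homogeneous of degree $d$, then $f^{1/d}$ is the gauge of the convex set $\{f\le1\}$. Hence $f^{1/d}$ is sublinear.

*Sequences:* A positive sequence $\{\gamma_t\}$ is *Robbins–Monro* (RM) if $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. We put $\tau_T:=\sum_{t<T}\gamma_t$. We use the following fact from [1], also proved in [12, Section 5.2].

**Lemma 2.1.** *If $\gamma_t,h_t\ge0$, $\sum\gamma_t=\infty$, $\sum\gamma_th_t<\infty$ and $|h_{t+1}-h_t|\le c\gamma_t$ for a constant $c$, then $h_t\to0$.*

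## 3. Formulation and algorithm

### 3.1. Game setup

Agent $i\in\{1,\dots,N\}$ chooses $x^i\in\mathbb R^{n_i}$ to minimize $J_i(x^i,x^{-i})$, subject to the shared constraint $g(x):=\sum_ig_i(x^i)\le0_m$. Let $x=\operatorname{col}\{x^i\}\in\mathbb R^n$ and $F(x):=\operatorname{col}\{\nabla_{x^i}J_i(x)\}$. Throughout, a *game* satisfies the standing assumptions of [12].

**Assumption 3.1.**

- (A1) Each $J_i$ is $C^1$ and convex in $x^i$. The map $F$ is $\mu$-strongly monotone and $\theta$-Lipschitz.
- (A2) Each $g_i$ is $C^2$ and convex, and Slater's condition holds.
- (A3) The communication graph is undirected and connected.

There is then a unique variational GNE $x^*$, with a multiplier $\lambda_c^*\ge0$ such that $F(x^*)+\nabla g(x^*)^\top\lambda_c^*=0$, $g(x^*)\le0$ and $\langle\lambda_c^*,g(x^*)\rangle=0$; see [9].

### 3.2. Distributed primal-dual algorithm

Let $G(x):=\operatorname{col}\{g_i(x^i)\}$ and $L:=L_G\otimes I_m$, where $L_G$ is the graph Laplacian. The algorithm of [12] is

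$$
\begin{aligned}
x_{t+1}&=x_t-\gamma_tF(x_t)-\gamma_t\nabla G(x_t)^\top\lambda_t,\\
z_{t+1}&=z_t+\gamma_tL\lambda_t,\\
\lambda_{t+1}&=P_{\mathbb R^{Nm}_+}\big[\lambda_t+\gamma_t(G(x_t)-Lz_t-L\lambda_t)\big].
\end{aligned}\tag{3.1}
$$

Its state $w=(x,z,\lambda)$ lies in $\mathcal W:=\mathbb R^n\times\mathbb R^{Nm}\times\mathbb R_+^{Nm}$. We call (3.1) *globally convergent* if $x_t\to x^*$ for every $w_0\in\mathcal W$.

In compact form, $w_{t+1}=P_{\mathcal W}[w_t-\gamma_tM(w_t)]$, where

$$M(w):=\big(F(x)+\nabla G(x)^\top\lambda,\ -L\lambda,\ Lz+L\lambda-G(x)\big).$$

Take $\lambda^*=1_N\otimes\lambda_c^*$ and choose $z^*$ with $G(x^*)-Lz^*=1_N\otimes g(x^*)/N$. Then $w^*=(x^*,z^*,\lambda^*)$ satisfies $\langle M(w^*),w-w^*\rangle\ge0$ on $\mathcal W$, so it is an equilibrium. Write $\tilde w=(\tilde x,\tilde z,\tilde\lambda):=w-w^*$ and $\tilde M(w):=M(w)-M(w^*)$.

For every $x$ and every $\lambda\ge0$, convexity gives

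$$\langle\tilde\lambda,G(x)-G(x^*)\rangle\le\langle\lambda,\nabla G(x)\tilde x\rangle-\langle\lambda^*,\nabla G(x^*)\tilde x\rangle.\tag{3.2}$$

Hence $\langle\tilde M(w),\tilde w\rangle\ge\mu\|\tilde x\|^2$, and nonexpansiveness yields

$$\|\tilde w_{t+1}\|^2\le\|\tilde w_t\|^2-2\mu\gamma_t\|\tilde x_t\|^2+\gamma_t^2\|\tilde M(w_t)\|^2.\tag{3.3}$$

The next lemma isolates the final step of the argument in [12, Section 5].

**Lemma 3.2.** *Suppose that $\sum\gamma_t=\infty$ and $\{w_t\}$ is bounded. If $\sum\gamma_t\|\tilde x_t\|^2<\infty$ or $\sum\gamma_t^2<\infty$, then $x_t\to x^*$.*

*Proof.* By (3.3), the second condition implies the first. Apply Lemma 2.1 with $h_t=\|\tilde x_t\|^2$. ∎

**Remark 3.3.** Our examples have two agents, with $J_i=f(x^i)$ and $g_i=h(x^i)$. If $x_0^1=x_0^2=q_0$, $\lambda_0^1=\lambda_0^2=\eta_0$ and $z_0=0$, the symmetry persists and (3.1) becomes

$$q_{t+1}=q_t-\gamma_t\big(\nabla f(q_t)+\eta_t\nabla h(q_t)\big),\qquad \eta_{t+1}=\max\{0,\eta_t+\gamma_th(q_t)\}.\tag{3.4}$$

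The examples therefore also apply to the centralized iteration.

We address three questions.

- i) Which growth of $\nabla G$ is compatible with all RM sequences?
- ii) Under faster growth, how large can globally convergent stepsizes be?
- iii) Which stepsizes work for a given game with polynomial constraints?

## 4. Convergence under slow growth

### 4.1. Main result

Let $\ell:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing. A game has *growth $\ell$* if $\|\nabla G(x)\|\le C\ell(\|x\|)$ for some constant $C$ and all $x$.

**Theorem 4.1.** *Algorithm (3.1) is globally convergent for every game of growth $\ell$ and every RM sequence if and only if*

$$\int_1^\infty\frac{dr}{r\,\ell(r)^2}=\infty.\tag{4.1}$$

**Remark 4.2.** The case $\ell\equiv1$ is the diminishing-stepsize theorem of [12]. For $\ell(r)=(\log(e+r))^\beta$ with $\beta\ge0$, condition (4.1) holds exactly when $\beta\le1/2$. The sufficiency proof is a discrete form of the Osgood–Bihari argument [5].

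### 4.2. Convergence analysis

*Proof of Theorem 4.1. Sufficiency.* Put $r_t^2:=1+\|w^*\|^2+\|\tilde w_t\|^2$. Then $\|w_t\|\le2r_t$, so $\|\tilde M(w_t)\|\le C_1r_t\ell(2r_t)$ for a constant $C_1$. By (3.3), $u_t:=\log(2r_t)$ satisfies

$$u_{t+1}\le u_t+C_1^2\gamma_t^2\ell(e^{u_t})^2.$$

The function $H(u):=\int_0^u\ell(e^y)^{-2}dy$ is increasing and concave, so $H(u_{t+1})\le H(u_t)+C_1^2\gamma_t^2$. By (4.1), $H$ is unbounded. Thus $\{w_t\}$ is bounded, and Lemma 3.2 applies.

*Necessity.* If the integral is finite, then $\sum_t\ell(2^t)^{-2}<\infty$. Put $b_t:=8/\ell(2^t)+1/(t+1)$. Every sequence with $\gamma_t\in\{b_t,2b_t\}$ is RM. In (3.4), take $f(q)=q^2/2$ and

$$h(q):=-1+\int_0^{|q|}\psi(r)\,dr,\qquad \psi(r):=\int_{\max\{r-1,0\}}^r\min\{y,1\}\,\ell(y)\,dy.$$

Then $h$ is convex and $C^2$, $h(0)<0$ and $\psi\le\ell$. Also $\psi(r)\ge\ell(r-1)$ for $r\ge2$.

Start from $q_0=\eta_0=8$, and suppose that $a:=|q_t|$ and $\eta_t$ are at least $2^{t+3}$. Then

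$$\psi(a)\ge\ell(2^t),\qquad h(q_t)\ge-1+\tfrac a2\psi(\tfrac a2)\ge\tfrac a4\ell(2^t).$$

Both choices of $\gamma_t$ give $\eta_{t+1}\ge2a$. Since $|q_{t+1}|=|a-\gamma_t(a+\eta_t\psi(a))|$, at least one choice gives $|q_{t+1}|\ge b_t\eta_t\psi(a)/2\ge4\eta_t$. Making that choice at each step, we obtain $|q_t|\ge2^{t+3}$ for all $t$. ∎

## 5. Convergence under polynomial growth

When (4.1) fails, the stepsizes have to be selected. This section determines how large they can be.

### 5.1. Main result

**Theorem 5.1.**

*i) Let $\{\gamma_t\}$ be an RM sequence, not necessarily monotone, with*

$$\liminf_{T\to\infty}\frac{\tau_T}{\sqrt{\log\log T}}>0.$$

*There is a two-agent game with quadratic costs and one $C^\infty$ coupling constraint, satisfying $\|\nabla G(x)\|\le3(1+\|x\|)$, for which $\|x_t\|\to\infty$ from some initial condition.*

*ii) For every positive sequence $\varepsilon_T\to0$, there is a nonincreasing RM sequence with $\tau_T\ge\varepsilon_T\sqrt{\log\log T}$ for all large $T$, under which (3.1) is globally convergent for every game with polynomially bounded $\|\nabla G\|$.*

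The quantity $\tau_T$ governs the speed of convergence even on the easiest games.

**Corollary 5.2.** *Let an RM sequence give global convergence for all games of growth $1+r$. Consider any game with $g(x^*)<0$ and $\sup_t\gamma_t\le\mu/(2\theta^2)$, started at $(x_0,z^*,0)$ with $x_0\neq x^*$ sufficiently close to $x^*$. For every $\varepsilon>0$,*

$$\|x_T-x^*\|\ge e^{-\varepsilon\sqrt{\log\log T}}\,\|x_0-x^*\|\quad\text{for infinitely many }T.$$

**Remark 5.3.** A small fixed stepsize converges linearly from the same points. The game in Theorem 5.1 i) depends on the stepsize sequence, and we claim no bound on its second derivatives.

**Remark 5.4.** The difficulty with nonmonotone sequences is that many tiny steps can return $x_t$ to a region where $\nabla G$ is small, making the next long step harmless. Our constraint prevents this. A slow coordinate records the size of the multiplier, and the slope in the other coordinate grows with it.

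### 5.2. Technical preliminaries

For $s\in\{1,2,\dots\}$ and $\sigma\in\{\pm1\}$, define affine *pieces* on $\mathbb R^2$ and their maximum:

$$l_{s,\sigma}(p,v):=\sigma sp-s(s-1)-1-\Big(\frac1s+\frac1{12}\Big)v,\qquad h:=\max_{s,\sigma}l_{s,\sigma}.$$

Comparison with the two pieces having $s=1$ shows that

$$l_{s,\sigma}(p,v)\ge h(p,v)-1\ \Longrightarrow\ s\le1+|p|+|v|.\tag{5.1}$$

In particular, the maximum is locally finite.

Take $f(p,v)=(p^2+3v^2)/2$, and let $(s,\sigma)$ index any piece active at $(p,v)$. Without the projection, (3.4) reads

$$
\begin{aligned}
p^+&=(1-\gamma)p-\gamma\sigma s\eta,\\
v^+&=(1-3\gamma)v+\gamma\big(\tfrac1s+\tfrac1{12}\big)\eta,\\
\eta^+&=\eta+\gamma h(p,v).
\end{aligned}\tag{5.2}
$$

We measure the state by $U:=2\eta+\max\{|p|,\eta\}$.

**Lemma 5.5.** *Let $0<\gamma\le1/4$, $\eta\ge0$, $0\le v\le U$ and $U\ge10^6$. Then $v^+\le U^+$, and*

$$
\begin{aligned}
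\eta^+&\ge(1-\gamma)\eta+\gamma U/6,\\
v^+&\ge(1-3\gamma)v+\gamma\eta/12,\\
U^+&\ge\max\{1-2\gamma,\ \gamma v^{1/3}/30\}\,U.
\end{aligned}\tag{5.3}
$$

*Proof.* Put $a:=|p|=\sigma p$. Comparison of the active piece with index $s+1$ gives $a+v/(s(s+1))\le2s$. Hence $s\ge v^{1/3}/2$. Comparison with index $s-1$ gives $s(s-1)\le sa/2+v/s$, which also holds when $s=1$. Therefore

$$h(p,v)\ge\frac{sa}2-1-4v^{2/3}-\frac v{12}\ge\frac{sa}2-\frac U6.$$

Since $\eta+a/2\ge U/3$, the first inequality in (5.3) follows. The second is immediate from (5.2).

For the third, note that $|p^+|=|(1-\gamma)a-\gamma s\eta|$. If $a\le\eta$, then $U^+\ge3\eta^+\ge(1-\gamma/2)U$. If $a>\eta$, then

$$U^+\ge2\eta^++|p^+|\ge2\eta+(1-\gamma)a+\gamma s(a-\eta)-\gamma U/3\ge(1-2\gamma)U.$$

In both cases $U\le2U^+$. Using $|p^+|\ge\gamma s\eta-a$, we also have

$$U^+\ge2\eta^++|p^+|\ge\gamma s(a+\eta)-2U\ge\gamma sU/3-4U^+.$$

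Thus $U^+\ge\gamma sU/15\ge\gamma v^{1/3}U/30$.

Finally, $\eta\le U/3$ gives $v^+\le(1-3\gamma)U+\gamma U\le U^+$. ∎

Call step $t$ *long* if $\gamma_t\ge(t+2)^{-2}$. Let $\mathsf N(T)$ be the number of long steps with $t<T$.

**Lemma 5.6.** *Suppose that $0<\gamma_t\le1/4$ and that $\mathsf N(T)\ge11\log\log T$ for all large $T$. There is a nonempty open set of initial points from which every trajectory of (5.2) has $\eta_t>0$ for all $t$ and $v_t\to\infty$.*

*Proof.* Let $t_k$ be the first $T$ with $\mathsf N(T)=3k$. Round $k$ consists of the steps $t_k\le t<t_{k+1}$. It contains exactly three long steps, each of size at least $\beta_k:=(t_{k+1}+1)^{-2}$. Over any part of a round, the product of the factors $1-3\gamma_t$ is at least

$$\rho:=4^{-3}\prod_{t\ge0}\big(1-3(t+2)^{-2}\big)>0.$$

Suppose that round $k$ starts with $\eta>0$, $0\le v\le U$ and $U\ge10^6/\rho$. By induction, Lemma 5.5 applies throughout the round. Between any two times in the round, each of $U,\eta,v$ retains at least a fraction $\rho$ of its value.

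Apply the three inequalities (5.3), in order, at the three long steps. After the first, $\eta\ge\rho\beta_kU_{t_k}/6$. After the second, $v\ge\rho^2\beta_k^2U_{t_k}/72$. After the third, for an absolute constant $c\in(0,1)$,

$$v_{t_{k+1}}\ge c\beta_k^2U_{t_k},\qquad U_{t_{k+1}}\ge c\beta_k^2U_{t_k}^{4/3}.\tag{5.4}$$

The hypothesis gives $\log t_k\le e^{3k/11}$ for large $k$. Hence $b_k:=-\log(c\beta_k^2)=O(e^{3k/11})$. Since $e^{3/11}<4/3$, the tails $S_k:=\sum_{j\ge k}(3/4)^{j+1}b_j$ are finite.

Put $A:=\log(10^6/\rho)$, and start in the open set where $\eta>0$, $0<v<U$ and $\log U>A+S_0$. Induction using (5.4) gives

$$\log U_{t_k}\ge(4/3)^k(A+S_k).$$

It follows that $\log v_{t_{k+1}}\ge(4/3)^kA-b_k\to\infty$. As $v_t\ge\rho v_{t_k}$ during round $k$, we conclude that $v_t\to\infty$. ∎

### 5.3. Convergence analysis

*Proof of Theorem 5.1 i).* We proceed in three steps.

*Step 1: Reduction to Lemma 5.6.* In (3.4), multiplying the stepsizes by a constant in $(0,1]$ has the same effect as multiplying $f$ and $h$ by that constant. We may therefore assume $\gamma_t\le1/4$. For each fixed $T_0$, the Cauchy–Schwarz inequality gives

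$$\tau_T\le1+\tau_{T_0}+\Big(\mathsf N(T)\sum_{t\ge T_0}\gamma_t^2\Big)^{1/2}.$$

The last sum tends to zero as $T_0\to\infty$. The hypothesis thus forces $\mathsf N(T)/\log\log T\to\infty$, and Lemma 5.6 applies.

*Step 2: Avoiding ties.* For a fixed piece, (5.2) is an affine map of $\mathbb R^3$. Its linear part has symmetric part $\operatorname{diag}(1-\gamma,1-3\gamma,1)\succ0$, so it is invertible. Two distinct pieces agree only on a plane in the state space, and there are countably many finite sequences of pieces.

Hence the initial points whose trajectory ever meets a tie lie in countably many planes. Choose an initial point in the open set of Lemma 5.6 outside these planes. At each $q_t=(p_t,v_t)$, one piece then exceeds all others by some margin $m_t>0$.

*Step 3: Smoothing.* Enumerate the pieces as $l_j$. For $v\ge0$, comparison with index $2s$ gives

$$h-l_{s,\sigma}\ge v/(2s)-3s^2.$$

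Since $v_t\to\infty$, each $j$ satisfies $l_j(q_t)\ge h(q_t)-1$ for only finitely many $t$. Choose $\delta_j\in(0,1/3]$ with $\delta_j\le m_t/3$ for all those $t$.

Let $\zeta_j$ be independent random variables with an even $C^\infty$ density supported in $[-1,1]$. Form the regularized maximum (cf. [8])

$$\hat h(q):=\mathbb E\max_j\{l_j(q)+\delta_j\zeta_j\}.$$

Only pieces with $l_j(q)\ge h(q)-1$ can attain this maximum. By (5.1), $\hat h$ is locally a mollified finite maximum composed with an affine map. It is therefore convex and $C^\infty$. Its gradient is an average of the gradients of these pieces, so $\|\nabla\hat h(q)\|\le3(1+\|q\|)$. Also $\hat h(0)\le-2/3$, which gives Slater's condition.

Near $q_t$, the active piece remains the maximizer for all values of the $\zeta_j$. Thus $\hat h=h$ near every $q_t$. Since $\eta_t>0$, the chosen trajectory solves (3.4) with constraint $\hat h$. Remark 3.3 gives the required game. ∎

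*Proof of Theorem 5.1 ii).* Set $T_0=0$. Given $T_k$, put $\beta_k:=\exp(-3e^{kT_k})$. Choose an integer $T_{k+1}\ge\max\{2T_k,\beta_k^{-2}\}$ such that $\varepsilon_T\le\beta_k/(2\sqrt{k+4})$ for all $T\ge T_{k+1}$. Define

$$\gamma_t:=\beta_k\big((t+1)^{-2/3}+T_{k+1}^{-1/2}\big),\qquad T_k\le t<T_{k+1}.$$

Since $\beta_{k+1}\le\beta_k/2$, the sequence is nonincreasing. Block $k$ has sum at least $\beta_k\sqrt{T_{k+1}}/2\ge1/2$ and sum of squares at most $10\beta_k^2$. Hence the sequence is RM, and $\sum_{t\ge T_k}\gamma_t^2\le14\beta_k^2$.

Let $T_{k+1}\le T\le T_{k+2}$. If $T\le\beta_{k+1}^{-6}$, then $\log\log T\le(k+4)T_{k+1}$, so

$$\tau_T\ge\beta_k\sqrt{T_{k+1}}/2\ge\varepsilon_T\sqrt{\log\log T}.$$

Otherwise $T\ge2T_{k+1}$, and $\tau_T\ge\beta_{k+1}T^{1/3}/2\ge T^{1/6}/2$. This proves the bound on $\tau_T$.

Now fix a game with polynomially bounded $\|\nabla G\|$ and an initial condition. Put $r_t:=1+\|\tilde w_t\|$. There are $C$ and $d\ge2$ with $\|\tilde M(w_t)\|\le Cr_t^d$. Since $\gamma_t\le1$, we have $r_{t+1}\le(1+C)r_t^d$. Thus $\log r_t=O(d^t)$, and $\beta_kr_{T_k}^d\to0$.

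Choose $k$ with $14\beta_k^2C^2(2r_{T_k})^{2d}\le1$. By (3.3) and induction, for all $t\ge T_k$,

$$\|\tilde w_t\|^2\le\|\tilde w_{T_k}\|^2+1\quad\text{and}\quad r_t\le2r_{T_k}.$$

Lemma 3.2 gives $x_t\to x^*$. ∎

*Proof of Corollary 5.2.* Here $F(x^*)=0$, and $G(x)-Lz^*<0$ on a ball around $x^*$. While $x_t$ stays in that ball, we have $\lambda_t=0$, $z_t=z^*$ and $x_{t+1}=x_t-\gamma_tF(x_t)$. Hence

$$(1-\theta\gamma_t)\|\tilde x_t\|\le\|\tilde x_{t+1}\|\le(1-\mu\gamma_t)^{1/2}\|\tilde x_t\|.$$

The ball is therefore invariant. Since $\theta\gamma_t\le1/2$, we get $\|\tilde x_T\|\ge e^{-2\theta\tau_T}\|\tilde x_0\|$. By Theorem 5.1 i), $\liminf\tau_T/\sqrt{\log\log T}=0$, and the claim follows. ∎

## 6. Convergence under polynomial constraints

The preceding lower bound uses a specially designed constraint. For nonincreasing stepsizes, every non-affine polynomial constraint creates the same obstruction.

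### 6.1. Main result

**Theorem 6.1.** *Consider any game in which the components of $G$ are polynomials of maximal degree $d\ge2$. For a positive sequence $\{\gamma_t\}$, put*

$$B_d:=\sum_{t\ge0}d^{-t}\log^+(1/\gamma_t).$$

*i) If $B_d<\infty$, there is a nonempty open subset of $\mathcal W$ from which $\|x_t\|\ge\exp(d^t)$ for all $t$.*

*ii) If $\{\gamma_t\}$ is nonincreasing and $\sum\gamma_t=\infty$, then (3.1) is globally convergent if and only if $B_d=\infty$.*

**Remark 6.2.** The series has the form of Brjuno's small-divisor series [7]. It is finite for all constant and power-law stepsizes. Thus the fixed-stepsize global theorem of [12] for affine constraints extends to no other game with polynomial constraints.

**Remark 6.3.** If $B_d=\infty$, then $\log(1/\gamma_t)\ge d^{t/2}$ for infinitely many $t$. For a nonincreasing RM sequence, take $T=t+\lfloor1/\gamma_t\rfloor$ at those times. Then

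$$\tau_T\le\tau_t+1=o(\sqrt t)=o(\sqrt{\log\log T}).$$

For such sequences, global convergence on a single non-affine polynomial game already forces the price found in Theorem 5.1.

### 6.2. Technical preliminaries

Write $\lim_{r\to\infty}r^{-d}G(rx)=\kappa Q(x)$, with $\kappa>0$ chosen so that $\max_{\|\xi\|=1}\|Q(\xi)\|=1$. Each $Q_k$ is convex and homogeneous of degree $d$, with zero gradient at the origin. Hence $Q\ge0$ and $d$ is even.

For unit vectors $\xi$ and $\nu\ge0$, let $\Phi=\Phi(\xi,\nu):=\langle\nu,Q(\xi)\rangle$. When $\Phi>0$, define

$$u:=\nabla Q(\xi)^\top\nu,\qquad \xi^+:=\frac u{\|u\|},\qquad \nu^+:=\frac{Q(\xi)}{\|Q(\xi)\|}.$$

The function $\langle\nu,Q\rangle^{1/d}$ is sublinear and bounded by the norm, so it is 1-Lipschitz. Thus $\langle\nu,Q\rangle$ is $d$-Lipschitz on the unit ball. Together with Euler's identity $\langle\xi,u\rangle=d\Phi$, this gives

$$d\Phi\le\|u\|\le d,\qquad \Phi\le\|Q(\xi)\|\le1,\qquad\langle\xi,\xi^+\rangle\ge\Phi.\tag{6.1}$$

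Up to the sign of $\xi$, the map $(\xi,\nu)\mapsto(\xi^+,\nu^+)$ describes the directions of (3.1) at infinity. It is a higher-order power iteration. Convexity was used to prove monotonicity of such iterations in [11]. Here the simultaneous update adds a cross term that must be controlled.

**Lemma 6.4.** *There is $\epsilon\in(0,1/10)$ such that $\Phi(\xi,\nu)\ge1-\epsilon$ implies $\Phi(\xi^+,\nu^+)\ge\Phi(\xi,\nu)$.*

*Proof.* First let $\xi$ be a unit vector with $\|Q(\xi)\|=1$, and let $e\perp\xi$ be a unit vector. Put $f_k(s):=Q_k(\xi+se)$. Then $\sum_kf_k(s)^2\le(1+s^2)^d$, with equality at $s=0$. Hence, at $s=0$,

$$\sum_k\big(f_k'^{\,2}+f_kf_k''\big)\le d.$$

Convexity of $f_k^{1/d}$ gives $f_kf_k''\ge(1-1/d)f_k'^{\,2}\ge f_k'^{\,2}/2$. This also holds when $f_k(0)=0$, since then $f_k'(0)=0$. Therefore $\|\nabla Q(\xi)e\|^2\le2d/3$.

It follows that, for some $\delta>0$,

$$\|Q(\xi')-Q(\xi)\|^2\le\tfrac{3d}4\|\xi'-\xi\|^2\tag{6.2}$$

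for all unit vectors with $\|Q(\xi)\|\ge1-\delta$ and $\|\xi'-\xi\|\le\delta$. Otherwise, a limit of violating pairs and their normalized differences would contradict the preceding bound.

By (6.1), estimate (6.2) applies to $\xi'=\xi^+$ when $\epsilon$ is small. Put $\alpha:=\|\xi^+-\xi\|$ and $\beta:=\|\nu^+-\nu\|$. The increment of $\Phi$ equals

$$\langle\nu,Q(\xi^+)-Q(\xi)\rangle+\langle\nu^+-\nu,Q(\xi)\rangle+\langle\nu^+-\nu,Q(\xi^+)-Q(\xi)\rangle.$$

By convexity, the first term is at least $\langle u,\xi^+-\xi\rangle=\|u\|\alpha^2/2$. The second equals $\|Q(\xi)\|\beta^2/2$. The increment is therefore at least

$$\tfrac\Phi2(d\alpha^2+\beta^2)-\tfrac{\sqrt{3d}}2\alpha\beta\ge\big(\Phi-\tfrac{\sqrt3}2\big)\sqrt d\,\alpha\beta\ge0.\qquad∎$$

The next lemma adapts the cross-term Lyapunov function of [6, 12] to nonincreasing stepsizes.

**Lemma 6.5.** *There is $C\ge1$ with the following property, where $K(r):=Cr^{d-1}$. Let $\{\gamma_t\}$ be nonincreasing. If $r\ge1$, $\|\tilde w_s\|\le r$ and $\gamma_s\le(2K(r))^{-2}$ for some $s$, then $\{w_t\}$ is bounded and $\sum\gamma_t\|\tilde x_t\|^2<\infty$.*

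*Proof.* Define $Y(w):=\langle\tilde\lambda,\nabla G(x)\tilde x+L\tilde z\rangle$ and write $K=K(r)$. For $C$ large enough,

$$\|M(w)\|\le Kr,\qquad|Y(w)|\le Kr^2\qquad\text{whenever }\|\tilde w\|\le3r.\tag{6.3}$$

Let $w,w'$ be consecutive iterates in this ball, with stepsize $\gamma\le\gamma_s$ and difference $\Delta=(\Delta_x,\Delta_z,\Delta_\lambda):=w'-w$. The projection inequality and $\langle M(w^*),\tilde w'\rangle\ge0$ give

$$\|\tilde w'\|^2\le\|\tilde w\|^2-\|\Delta\|^2-2\gamma\langle\tilde M(w),\tilde w'\rangle.$$

Let $D,D',D^*$ be the values of $\nabla G$ at $x,x',x^*$, and put $\omega^2:=\mu\|\tilde x\|^2+\langle\tilde\lambda,L\tilde\lambda\rangle$. Applying (3.2) to $(x,\lambda')$ and expanding, we obtain

$$\langle\tilde M(w),\tilde w'\rangle\ge\omega^2+Y(w')-Y(w)+E,$$

where

$$
\begin{aligned}
E={}&\langle F(x)-F(x^*)+(D-D^*)^\top\lambda^*,\Delta_x\rangle+\langle L\tilde\lambda,\Delta_\lambda\rangle\\
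&-\langle\tilde\lambda',(D'-D)\tilde x'\rangle-\langle\Delta_\lambda,D(\tilde x+\tilde x')\rangle-\langle L(\tilde\lambda+\tilde\lambda'),\Delta_z\rangle.
\end{aligned}
$$

On the ball, $\nabla G$ has norm $O(r^{d-1})$ and Lipschitz constant $O(r^{d-2})$. Also $\|\tilde x\|+\|L\tilde\lambda\|=O(\omega)$. Enlarging $C$ gives $|E|\le K\|\Delta\|(\omega+\|\Delta\|)$. Since $\gamma\le1/(4K^2)$, Young's inequality gives $2\gamma|E|\le\|\Delta\|^2+\gamma\omega^2$. Hence

$$\|\tilde w'\|^2\le\|\tilde w\|^2-\gamma\omega^2-2\gamma\big(Y(w')-Y(w)\big).\tag{6.4}$$

Suppose $\|\tilde w_t\|\le2r$ for $s\le t\le T$. By (6.3), $\|\tilde w_{T+1}\|\le3r$. Summation by parts and monotonicity of $\gamma_t$ give

$$\Big|\sum_{t=s}^T\gamma_t\big(Y(w_{t+1})-Y(w_t)\big)\Big|\le2\gamma_sKr^2\le r^2/2.$$

Summing (6.4), we get $\|\tilde w_{T+1}\|^2+\mu\sum_{t=s}^T\gamma_t\|\tilde x_t\|^2\le2r^2$. Both claims follow by induction on $T$. ∎

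### 6.3. Convergence analysis

*Proof of Theorem 6.1 i).* Put $a_t:=\|x_t\|$, $b_t:=\|\lambda_t\|$, and

$$r_t:=\min\{a_t,b_t\},\qquad R_t:=\max\{a_t,b_t,\|z_t\|\}.$$

Let $\xi_t:=x_t/a_t$ and $\nu_t:=\lambda_t/b_t$, with corresponding $\Phi_t$ and $u_t$. When $r_t\ge1$, separating the terms of degree $d$ in (3.1) gives

$$x_{t+1}=-\kappa\gamma_ta_t^{d-1}b_tu_t+e_t,\qquad\lambda_{t+1}=\kappa\gamma_ta_t^dQ(\xi_t)+e_t'.$$

Here $\|e_t\|$, $\|e_t'\|$ and $\|z_{t+1}\|$ are at most $C_2(1+\gamma_t)R_t^{d-1}$, for a constant $C_2$ depending only on the game. The bound on $e_t'$ uses $Q\ge0$ and nonexpansiveness of the projection.

Suppose $\Phi_t\ge1-\epsilon$. By (6.1), both leading terms have norm at least $\kappa\gamma_tr_t^d/2$, and the larger is at most $2dR_t/r_t$ times the smaller. Relative to the smaller, the errors and $\|z_{t+1}\|$ are at most

$$\delta_t:=\frac{2C_2(1+1/\gamma_t)}{\kappa\,r_t}\Big(\frac{R_t}{r_t}\Big)^{d-1}.$$

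If $\delta_t\le1/2$, then $\|\xi_{t+1}+\xi_t^+\|\le2\delta_t$ and $\|\nu_{t+1}-\nu_t^+\|\le2\delta_t$. Using the evenness of $Q$ and Lemma 6.4, we obtain

$$r_{t+1}\ge\frac{\kappa\gamma_t}4r_t^d,\qquad\frac{R_{t+1}}{r_{t+1}}\le6d\,\frac{R_t}{r_t},\qquad\Phi_{t+1}\ge\Phi_t-3d\delta_t.\tag{6.5}$$

The tails $S_t:=\sum_{k\ge t}d^{-k-1}\log^+(4/(\kappa\gamma_k))$ are finite because $B_d<\infty$. For a constant $A\ge1$, consider the conditions

$$\log r_t>d^t(A+S_t),\qquad \frac{R_t}{r_t}<2(6d)^t,\qquad\Phi_t>1-\epsilon+2^{-t-1}\epsilon.\tag{6.6}$$

Since $\log^+(1/\gamma_t)\le B_dd^t$, they imply

$$\delta_t\le\frac{4C_2}\kappa\big(2(6d)^t\big)^{d-1}e^{-(A-B_d)d^t}.$$

Choose $A$ so large that the right side is at most $2^{-t-2}\epsilon/(3d)$ for every $t$. Then (6.5) carries (6.6) from $t$ to $t+1$.

At $t=0$, conditions (6.6) define an open subset of $\mathcal W$. It contains $(r\xi,0,rQ(\xi))$ whenever $\|\xi\|=\|Q(\xi)\|=1$ and $r$ is large. From this set, $\|x_t\|\ge r_t\ge\exp(d^t)$. ∎

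*Proof of Theorem 6.1 ii).* Necessity follows from part i). For sufficiency, let $B_d=\infty$ and fix a trajectory. Put

$$r_t:=\max\{1,\|\tilde w_t\|\},\qquad y_t:=\log(2K(r_t))>0,\qquad c_t:=\log^+(1/\gamma_t).$$

If $\gamma_t\le e^{-2y_t}$ for some $t$, Lemmas 6.5 and 3.2 give $x_t\to x^*$.

Otherwise $c_t\le2y_t$ for all $t$. With $\bar\gamma:=\max\{1,\gamma_0\}$, estimate (6.3) gives

$$\frac{r_{t+1}}{r_t}\le1+\gamma_tK(r_t)\le1+\bar\gamma e^{y_t-c_t}\le2\bar\gamma e^{y_t-c_t/2}.$$

Hence $y_{t+1}\le dy_t-c_t/2+(d-1)\log(2\bar\gamma)$. Divide by $d^{t+1}$ and sum over $t$. Since $y_t>0$, this yields $B_d/(2d)\le y_0+\log(2\bar\gamma)$, a contradiction. ∎

## 7. Partial-decision information setting

Suppose now that agent $i$ keeps an estimate $\mathbf x^i\in\mathbb R^n$ of the whole action profile. Let $\mathbf x:=\operatorname{col}\{\mathbf x^i\}$, and let the matrix $\mathcal R$ select the agents' own actions. The fully distributed algorithm of [12, Section 7] is (3.1) with $x,F,G$ replaced by $\mathbf x$ and

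$$\mathbf F_a(\mathbf x):=\mathcal R^\top\operatorname{col}\{\nabla_{x^i}J_i(\mathbf x^i)\}+c(L_G\otimes I_n)\mathbf x,\qquad G_a(\mathbf x):=G(\mathcal R\mathbf x).$$

Put $\mathbf x^*:=1_N\otimes x^*$. By [4, 15], as recalled in [12, Section 7], $\mathbf F_a$ is Lipschitz. Moreover, there is $c_{\min}$ such that, for each $c>c_{\min}$ and some $\bar\mu>0$,

$$\langle\mathbf x-\mathbf x^*,\mathbf F_a(\mathbf x)-\mathbf F_a(\mathbf x^*)\rangle\ge\bar\mu\|\mathbf x-\mathbf x^*\|^2\quad\text{for all }\mathbf x.$$

**Theorem 7.1.** *Let $c>c_{\min}$. The sufficiency part of Theorem 4.1, Theorem 5.1 ii), and both parts of Theorem 6.1 hold for the fully distributed algorithm, with $\mathbf x_t,\mathbf x^*$ in place of $x_t,x^*$.*

*Proof.* The point $(\mathbf x^*,z^*,\lambda^*)$ is an equilibrium. The cited proofs use only the Lipschitz continuity of $F$ and its strong monotonicity relative to $x^*$, and $\mathbf F_a$ has both properties. The map $G_a$ inherits convexity, smoothness, growth and polynomial degree from $G$. The proofs therefore apply unchanged. ∎

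## 8. Conclusion

When all RM sequences are allowed, the Lipschitz assumption in [12] can be weakened exactly to condition (4.1). For gradient growth of linear or higher polynomial order, selected RM sequences remain globally convergent. Their partial sums must be $o(\sqrt{\log\log T})$ along a subsequence, and this bound is optimal. For non-affine polynomial constraints and nonincreasing nonsummable stepsizes, one series decides global convergence for every game.

These lower bounds concern predetermined stepsizes shared by all three updates, and do not cover rules that react to the iterates. It remains open whether nonmonotone sequences can avoid the slowdown when the constraints are themselves polynomials.
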